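\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Starvation Cost of Meeting Loss Tolerances Online in eMBMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicast video receiver can conceal scattered packet losses, but not a long run of them. Zuhra, Chaporkar and Karandikar gave online allocation policies that meet the long-run loss tolerance of every user, and added a priority term intended to prevent such runs. We determine how short the runs can be made by any online policy that still meets the tolerances. Group the sub-frames into frames of a fixed length $W\ge2$. Suppose that an offline schedule keeps the token queues of all $M$ users rate stable, and hence meets their tolerances, while serving every user in every frame. We bound the number of consecutive frames in which an online policy leaves a user unserved. As $M$ grows, the best worst-case bound that holds with probability one is asymptotic to $(1-1/W)M$ on i.i.d.\ channels. On arbitrary channel sequences fixed in advance, it is asymptotic to $\frac32M$ for randomized policies and to $\frac12M\log_2M$ for deterministic policies. The lower bounds need only one multicast group and two resource blocks. Both policies for arbitrary channels can be implemented with polynomially many bipartite matchings per sub-frame. The hard instances are strictly feasible, but by a very small margin. With a known margin $\varepsilon$, a randomized policy guarantees $O(\log(M/\varepsilon))$ frames.
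\end{abstract}

\section{Introduction}
In evolved Multimedia Broadcast Multicast Services (eMBMS), the User Equipments (UEs) that watch the same stream share a Physical Resource Block (PRB). Different PRBs are decodable by different UEs, so the choice of PRB decides who loses the current packet. Zuhra, Chaporkar and Karandikar~\cite{zck} give each UE a tolerable fraction of losses and track it with a token queue. Their Maximum Weight (MW) policy is designed to meet the tolerances whenever any policy, even an offline one, can do so. They also observe that the pattern of the losses matters. Their MW-priority policy therefore raises the weight of UEs that have been left unserved, with the aim of preventing starvation while remaining throughput optimal. Its effect on starvation is evaluated by simulation.

This paper asks how far that aim can be achieved. Some assumption is needed, because a UE in a long fade cannot be served by any policy. We assume that the two goals are compatible offline: one schedule meets all the tolerances and serves every UE in every frame of $W$ sub-frames. Any starvation that remains is then caused by not knowing the future channel.

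Under this assumption each goal is easy by itself. MW meets the tolerances, and greedy covering serves all $M$ UEs once in every $O(\log M)$ frames. We show that requiring both raises the worst-case wait exponentially, to order $M$ or $M\log M$ frames, and we find the leading constants.

The difficulty is as follows. Serving a starving UE takes packets away from other UEs. A policy can pay this price now, although the next sub-frame might have served the UE for free. It can also wait, although the price might rise. To meet every feasible tolerance, it must pay no more in the long run than the offline schedule does. It is therefore forced to keep waiting while the price rises fast enough. The length of the wait is governed by the number of price scales that $M$ users can generate.

\subsection{Related Literature}
MW scheduling goes back to~\cite{te}. The work closest to~\cite{zck} on regular service is that of Li, Li and Eryilmaz~\cite{lle}, who add the time since last service to the queue length. They prove throughput optimality and give upper and lower bounds on the second moments of the inter-service times. Their lower bound comes from contention between links, rather than from uncertainty about the channel. In~\cite{ksm}, the average age of information is optimized under throughput constraints. For adversarial channels, queue lengths are studied in~\cite{az,neely} and the age of information in~\cite{bbs}. We are not aware of earlier work that determines the longest wait forced by meeting all long-run requirements online.

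The decision of when to serve one starving UE resembles the cost-minimization prophet problem, which has no constant competitive ratio even for i.i.d.\ costs~\cite{ehlm,lm}. Li and Wu~\cite{lw} give nearly tight ratios in terms of the range of the costs. Azar and Biran~\cite{ab} determine how many additional copies of an instance let an online buyer approach the offline cost. In their block model the answer is doubly logarithmic in an unbounded parameter of the instance, and under adversarial order no finite number suffices. Our i.i.d.\ example uses rapidly decreasing probabilities in the spirit of these works. Our i.i.d.\ policy, like theirs, follows a threshold phase with a rarely used fallback. Here, however, the prices come from $M$ separate long-run constraints, all UEs compete for service, and the bounds are uniform over all channel laws and tolerances.

We also use ideas on geometrically increasing subset sums. The longest sequence of subset sums of $d$ real numbers that doubles at every step has length $(\frac12+o(1))d\log_2d$. This goes back to Goemans and Goldmann; see~\cite{radzik,ggj}. The constructions are related to coin weighing~\cite{lindstrom} and to threshold gates with large weights~\cite{hastad,av}. Lemmas~\ref{lem:seq} and~\ref{lem:count} adapt these arguments, and we prove the forms that we need.

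\subsection{Contributions}
All results are for fixed $W\ge2$ and assume the offline schedule described above.

$\bullet$ We construct an i.i.d.\ channel on which every online policy that meets the tolerances repeatedly makes one UE lose $(W-1)(M-1)$ consecutive packets. This holds even if the policy knows the channel law. A policy that does not know the law matches the bound to first order.

$\bullet$ On arbitrary channels, we show that the optimal worst-case wait of deterministic policies is $(\frac12+o(1))M\log_2M$ frames.

$\bullet$ If the channel sequence is arbitrary but fixed in advance, we show that randomization reduces the optimal wait to $(\frac32+o(1))M$ frames.

$\bullet$ We implement both policies for arbitrary channels with the Maximum Weight Bipartite Matching (MWBM) of~\cite{zck}.

$\bullet$ If the tolerances are feasible with a known margin $\varepsilon$, we give a randomized policy whose wait is $O(\log(M/\varepsilon))$ frames.

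Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and state the main theorem. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:alg} the policies, and Section~\ref{sec:mwbm} their implementation. Section~\ref{sec:concl} concludes. The proofs are collected in the appendix.

\section{System Model}\label{sec:model}
We use the model of~\cite{zck}. Write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A cell has $N$ PRBs and $M$ UEs, partitioned into $L$ multicast groups. In each sub-frame, each group is given at most one PRB, and different groups are given different PRBs. The \emph{channel state} specifies, for every PRB, which UEs can decode their stream on it. A UE is \emph{served} if its group is given a PRB that it can decode. Otherwise it loses the packet of that sub-frame.

The channel state in sub-frame $t$ thus determines a set $\mathcal F[t]\subseteq\{0,1\}^M$ of service vectors. We identify a service vector with the set of UEs that it serves. A \emph{schedule} is a sequence $\mu[t]\in\mathcal F[t]$, $t\ge1$. An \emph{online policy} chooses $\mu[t]$ knowing the channel states up to and including sub-frame $t$. The channel does not depend on the random choices of the policy.

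UE $k$ has a loss tolerance $\tl_k\in[0,1]$. A schedule \emph{meets} $\tl$ if
\[
\bar\ell_k:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(1-\mu_k[t])\le\tl_k\qquad\text{for all }k.
\]
Put $\lambda_k=1-\tl_k$. The token queues of a schedule are given by
\[
Q_k[1]=0,\qquad Q_k[t+1]=\max\{Q_k[t]+\lambda_k-\mu_k[t],0\}.
\]
These are the queues of~\cite{zck}, with the random arrivals replaced by their means. The schedule is \emph{rate stable} for $\tl$ if $Q[t]/t\to0$. We have
\[
Q_k[T+1]=\max_{0\le s\le T}\sum_{t=s+1}^T(\lambda_k-\mu_k[t]).
\]
Hence a rate stable schedule meets $\tl$. Conversely, a schedule is rate stable if its loss fractions converge to limits that are at most $\tl$.

\section{Problem Definition}\label{sec:problem}
Fix $W\ge2$ and divide time into \emph{frames} of $W$ consecutive sub-frames.

\begin{mydef}[Outage]
A frame is blank for a UE if the UE is served in none of its sub-frames. The outage of a schedule is the supremum of the number of consecutive frames that are blank for the same UE.
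\end{mydef}

If the outage is $b$, the longest run of lost packets has length between $bW$ and $(b+2)W-2$.

\begin{mydef}[Admissible channel]
A channel sequence is admissible for $\tl$ if some schedule is rate stable for $\tl$ and has outage $0$. Such a schedule, which may be chosen offline, is called a witness.
\end{mydef}

\begin{mydef}[Optimal outage]
A policy achieves $b$ if, with probability (w.p.) $1$, it meets $\tl$ and has outage at most $b$. Each of the following is the least $b$ for which the stated condition holds for every cell with $M$ UEs and every $\tl$.
\begin{itemize}
\item $b_{\rm det}(M)$: some deterministic online policy achieves $b$ on every admissible sequence.
\item $b_{\rm rand}(M)$: some randomized online policy achieves $b$ on every admissible sequence.
\item $b_{\rm iid}(M)$: for every i.i.d.\ channel law $g$ that is admissible w.p.~$1$, some online policy achieves $b$. It may be randomized and may depend on $g$.
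\end{itemize}
\end{mydef}

Our main result determines all three quantities to first order.

\begin{theorem}\label{thm:main}
For fixed $W\ge2$ and $M\to\infty$,
\begin{align*}
b_{\rm iid}(M)&=(1-1/W)M+O\big(\sqrt{M\log M}\big),\\
b_{\rm rand}(M)&=\tfrac32M+O(M\log\log M/\log M),\\
b_{\rm det}(M)&=\tfrac12M\log M+O(M\log\log M).
\end{align*}
The implied constants depend only on $W$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:iidlow}--\ref{thm:iidup} below.
\end{proof}

\section{Lower Bounds on the Outage}\label{sec:lower}
We first note that MW-priority, with the random token arrivals of~\cite{zck}, achieves no finite $b$. It adds a term between $s$ and $(\kappa+1)s$ to each queue length, where $s$ and $\kappa$ are constants. Take one group of two UEs with tolerances $0.6$, and let UE $k$ always decode PRB $k$ only. Alternating between the PRBs is a witness. For every $n$, with positive probability, each of the first $n$ sub-frames brings a token to UE 1 and none to UE 2. Starting from empty queues, $Q_2$ then stays at $0$, and $Q_1$ equals the number of services of UE 2. So UE 2 is served at most $\kappa s+1$ times in these $n$ sub-frames. The bounds below apply to all online policies.

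\subsection{I.I.D.\ Channels}
\begin{theorem}\label{thm:iidlow}
Let $M,W\ge2$, with one group and two PRBs. There are a vector $\tl$ and an i.i.d.\ channel with $M$ states for which the following hold w.p.~$1$.
\begin{enumerate}
\item There is a witness whose loss fractions converge to limits strictly below the tolerances.
\item If an online policy meets $\tl$, then infinitely often UE $M$ loses $(W-1)(M-1)$ consecutive packets, starting at the beginning of a frame.
\end{enumerate}
Hence $b_{\rm iid}(M)\ge\lfloor(1-1/W)(M-1)\rfloor$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iidlow}.
\end{proof}

Since $\tl$ is strictly feasible, the conclusion applies to every online policy that is optimal in the sense of~\cite{zck}.

\subsection{Arbitrary Channels}
In the i.i.d.\ example, serving UE $M$ takes a packet from at most one other UE. With multicast it can also exchange one set of served UEs for another. Such an exchange is a vector with entries in $\{-1,0,1\}$, and these vectors generate more price scales.

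\begin{lemma}\label{lem:seq}
For all large $d$ there are $w\in\mathbb R_{\ge0}^d$ and $v_1,\dots,v_m\in\{-1,0,1\}^d$ such that the numbers $c_j=\ip w{v_j}$ satisfy
\begin{equation}\label{eq:super}
c_j>\theta\sum_{i<j}c_i\qquad(1\le j\le m),
\end{equation}
in each of the following cases:
(a) $\theta=1$ and $m\ge\frac12d\log d-d$;
(b) $\theta=m$ and $m\ge\frac32d-O(d/\log d)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:seq}.
\end{proof}

\begin{theorem}\label{thm:advlow}
For every $W\ge2$,
\[
b_{\rm det}(M)\ge\tfrac12M\log M-O(M),\qquad
b_{\rm rand}(M)\ge\tfrac32M-O(M/\log M).
\]
Both bounds hold with one group and two PRBs, and with witnesses whose loss fractions converge to limits strictly below the tolerances.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:advlow}.
\end{proof}

\section{Proposed Resource Allocation Algorithms}\label{sec:alg}
\subsection{Prices and Sweeps}
Given weights $w\in\mathbb R_{\ge0}^M$, the \emph{price} of $x\in\mathcal F[t]$ is
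\[
p(x)=\max_{y\in\mathcal F[t]}\ip wy-\ip wx .
\]
An \emph{MW vector} is a vector of price $0$. Every price lies in $[0,\|w\|_1]$ and equals $\ip wv$ for some $v\in\{-1,0,1\}^M$. A \emph{window} is any set of $W$ consecutive sub-frames. Its \emph{cover price} is the least total price of service vectors, one for each of its sub-frames, that together serve all UEs. It is infinite if there are no such vectors. In a frame with constant weights, a witness pays at least the cover price.

The usual quadratic drift argument shows that it suffices to pay essentially no more than a witness.

\begin{lemma}\label{lem:drift}
Let $\varepsilon\ge0$, and let the schedule $\nu$ be rate stable for $\tl-\varepsilon\one$. Let $\mu$ be a schedule with token queues $Q$ for $\tl$. Compute the prices in sub-frame $t$ with weights $w[t]\ge0$ such that $\sup_t\|w[t]-Q[t]\|_\infty<\infty$. If
\[
\sum_{t\le T}p(\mu[t])\le\sum_{t\le T}\big(p(\nu[t])+\varepsilon\|w[t]\|_1\big)+o(T^2),
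\]
then $\mu$ is rate stable for $\tl$.
\end{lemma}

A \emph{sweep} maintains a set $U$ of pending UEs, initially $[M]$. In each sub-frame, one of the following rules proposes a \emph{candidate} from $\mathcal F[t]$, if an eligible vector exists. Ties are broken in a fixed way.

$\bullet$ \emph{Rule 1.} Propose the cheapest vector that serves the lowest-numbered UE in $U$. Put $h=M$ and $\gamma=1$.

$\bullet$ \emph{Rule 2.} Let $\phi(x)=|x\cap U|-|U|/(2W)$. Among the vectors with $\phi(x)>0$, propose one that minimizes $p(x)/\phi(x)$. Put $h=\lceil2W\ln M\rceil$ and $\gamma=2W$.

If the policy \emph{accepts} the candidate $x$, then $U$ becomes $U\setminus x$. Otherwise $U$ is unchanged. The sweep ends when $U$ is empty.

\begin{lemma}\label{lem:sweep}
Let $M\ge2$. Under either rule, a sweep ends after at most $h$ acceptances. If $U$ and $w$ are constant in a window with finite cover price $C$, then some candidate in that window has price at most $\gamma C$.
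\end{lemma}

The next lemma limits the number of price scales. For integers $q\ge2$ and $D\ge1$, let $m(q,D)$ be the least positive integer $m$ with
\begin{equation}\label{eq:m}
q^m>(19mD^2)^{M/2}.
\end{equation}

\begin{lemma}\label{lem:count}
Take $m(q,D)$ lists, each of $q$ vectors from $\{-D,\dots,D\}^M$. Then two different ways of selecting one entry from each list give the same sum.
\end{lemma}

Lemmas~\ref{lem:drift}--\ref{lem:count} are proved in Appendix~\ref{app:tools}.

\subsection{Coupon Policies ($\Gamma_C$ and $\Gamma_R$)}
A policy that refuses every candidate in a frame learns that the witness had to pay something in that frame. It records this information as a \emph{coupon}, which it may spend later.

A coupon policy has a sweep rule and parameters $r$, $R$ and $A$. Put $K=\gamma R$. The policy runs sweeps one after another, and $K$ consecutive sweeps form a \emph{round}. It keeps a stack of coupons, which is initially empty and is carried over between rounds.

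\begin{enumerate}
\item At the start of a round, set $w$ to the current value of $Q$, and keep it fixed for the round. Choose one of the $K$ sweeps uniformly at random and call it \emph{live}.
\item In each sub-frame, let $S$ be the sum of the top $r$ coupons, or of all coupons if there are fewer. Accept the candidate if its price is at most $A+RS$. In that case remove these coupons from the stack.
\item If a candidate is accepted in the live sweep, transmit it. In every other sub-frame, transmit an MW vector.
\item A frame without an acceptance is \emph{blocked}. At its end, push the least candidate price of that frame onto the stack.
\end{enumerate}

The sweeps that are not live are only simulated. This allows the randomized policy to spend each coupon at $R$ times its value. We use two settings of the parameters.
\[
\begin{array}{c|c|c|c|c|c}
&\text{rule}&\delta&R&q&D\\\hline
\Gamma_C&1&\lceil\log\log M\rceil&1&2^\delta-1&\delta\\
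\Gamma_R&2&1&\lceil M/\log^2M\rceil&R&R
\end{array}
\]
In both settings,
\[
r=2\delta-1,\qquad b=\delta\,m(q,D)+2(r+1)Kh,\qquad A=RMWb(b+1).
\]
The policy $\Gamma_C$ has $K=1$, so it is deterministic.

\begin{theorem}\label{thm:advup}
Fix $W\ge2$ and let $M$ be large. On every admissible sequence, $\Gamma_C$ and $\Gamma_R$ always have outage less than $b$, and they are rate stable w.p.~$1$. Here
\[
b\le\tfrac12M\log M+O(M\log\log M)\ \text{ for }\Gamma_C,\qquad
b\le\tfrac32M+O\Big(\frac{M\log\log M}{\log M}\Big)\ \text{ for }\Gamma_R.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:advup}.
\end{proof}

\subsection{Two-Stage Policy for I.I.D.\ Channels ($\Gamma_I$)}
On an i.i.d.\ channel, a long run of expensive frames is so unlikely that a much larger price becomes affordable after it. The policy $\Gamma_I$ uses Rule 2 and the parameters
\[
H=\big\lceil\sqrt{M\log M}\,\big\rceil,\qquad \Lambda=2^{\lfloor H/2\rfloor}.
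\]
It transmits every accepted candidate, and transmits an MW vector at all other times.

A round begins at the start of a frame, say in sub-frame $t_0$, and uses the weights $w=Q[t_0]$ throughout. Let $\hat V$ be the average cover price under $w$ of all earlier frames, plus $\|w\|_1t_0^{-1/3}$. In the first round, $\hat V=0$.

$\bullet$ \emph{Stage 1} lasts exactly $H$ frames. Run a single sweep, accepting candidates of price at most $2\gamma\hat V$. If the sweep ends within the stage, the round ends with the stage.

$\bullet$ \emph{Stage 2} is entered otherwise. Run fresh sweeps one after another, and keep a number $\rho$, initially $0$. In sub-frame $t$, first check whether the previous $W-1$ sub-frames belong to this stage and contain no acceptance. If so, replace $\rho$ by the larger of $\rho$ and the least candidate price in sub-frames $t-W+1,\dots,t$. Then accept the current candidate if its price is at most $\Lambda\rho$. The stage ends once some sweep has been completed in at most $HW$ sub-frames. The round ends at the end of that frame.

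\begin{theorem}\label{thm:iidup}
Fix $W\ge2$ and let $M$ be large. Consider any i.i.d.\ channel that is admissible w.p.~$1$. Then, w.p.~$1$, $\Gamma_I$ is rate stable and has outage at most $(1-1/W)M+O(\sqrt{M\log M})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iidup}.
\end{proof}

\subsection{Tolerances with a Known Margin ($\Gamma_\varepsilon$)}
Let $\Gamma_\varepsilon$ be the coupon policy with Rule 2, $r=1$ and $R=2$, in which $A$ is replaced by $\varepsilon\|w\|_1$.

\begin{theorem}\label{thm:margin}
Fix $W\ge2$, and let $M\ge2$ and $0<\varepsilon<1$. On every sequence that is admissible for $\tl-\varepsilon\one$, the policy $\Gamma_\varepsilon$ has outage $O(\log(M/\varepsilon))$ and is rate stable for $\tl$ w.p.~$1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

Thus any family of instances that forces an outage of order $M$ on randomized policies must have an exponentially small margin.

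\section{Implementation by Maximum Weight Bipartite Matching}\label{sec:mwbm}
As shown in~\cite{zck}, one MWBM between groups and PRBs maximizes $\ip wx$ over $\mathcal F[t]$. The weight of an edge is the total weight of the members of the group that can decode the PRB. Apart from the candidates, the coupon policies need only such a maximization and simple bookkeeping.

\begin{lemma}\label{lem:mwbm}
The candidate of Rule 1 can be found with $O(N)$ MWBM computations, and that of Rule 2 with $O(M)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mwbm}.
\end{proof}

The policy $\Gamma_I$ also evaluates cover prices, and we make no claim about its running time.

\section{Conclusions}\label{sec:concl}
We have determined, to first order, the starvation that an online multicast policy must allow in order to meet loss tolerances that an offline schedule meets without a blank frame. For fixed $W$, it is $(1-1/W)M$ frames on i.i.d.\ channels. On arbitrary channels it is $\frac32M$ frames with randomization and $\frac12M\log M$ frames without. No change to the priority term of~\cite{zck}, and no other online rule, can improve on these values in the worst case. A known margin in the tolerances brings the guarantee down to logarithmic order. Our policies are analyzed on admissible channels only, and the stability that we prove for them is rate stability.

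\appendices
\section{Proof of Theorem~\ref{thm:iidlow}}\label{app:iidlow}
Let $d=M-1$. In state $0$, every UE decodes both PRBs. In state $j\in[d]$, all UEs except $M$ decode PRB 1, and all UEs except $j$ decode PRB 2. Put $\eta=1/(2^{W+1}d^2W)$ and $\pi_0=1$. For $j\in[d]$, put
\[
g_j=\eta\pi_{j-1},\qquad \pi_j=\pi_{j-1}g_j^{W-1},\qquad \tl_j=(2g_j)^W .
\]
Since $g_{j+1}\le\eta g_j$, we have $\sum_{i\ge j}g_i\le2g_j\le2\eta<\frac12$. State $j$ has probability $g_j$, and state $0$ has the remaining probability. Let $\tl_M=\frac12$.

\emph{The witness.} In each frame, use PRB 2 in one sub-frame whose state is least, and use PRB 1 in the others. Then UE $M$ is served in the frame, and every other UE loses at most one packet. So no frame is blank. UE $j\in[d]$ loses a packet only if all $W$ states of the frame are at least $j$. By the strong law of large numbers, its loss fraction converges to at most $(2g_j)^W/W<\tl_j$. The loss fraction of UE $M$ converges to at most $2\eta<\tl_M$.

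\emph{Online policies.} Let $P$ be the pattern consisting of $W-1$ copies of state $1$, then $W-1$ copies of state $2$, and so on up to state $d$. Its first $j(W-1)$ states have probability $\pi_j$.

Fix the random seed of the policy, and divide time into blocks of $d$ frames. At the start of a block, consider what the policy would do if the block began with $P$. Give the block type $j$ if its first service of UE $M$ during $P$ would occur in state $j$. Give it type $\infty$ if there would be no such service. The type is determined by the past.

A block of type $j$ is a \emph{hit} if it does begin with the first $j(W-1)$ states of $P$. UE $j$ then loses a packet in the block. A block of type $\infty$ is a hit if it begins with all of $P$. Put $\pi_\infty=\pi_d$. Among the first $n$ blocks, let $n_j$ be the number of type $j$. By the strong law for bounded martingale differences, w.p.~$1$ the number of hits of type $j$ is $\pi_jn_j+o(n)$.

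If the policy meets $\tl$, it follows that for $j\in[d]$,
\[
\limsup_{n\to\infty}\frac{n_j}n\le\frac{dW\tl_j}{\pi_j}=dW2^W\eta=\frac1{2d}.
\]
Hence $\liminf n_\infty/n\ge\frac12$, and a positive fraction of all blocks are hits of type $\infty$. In each of these, UE $M$ loses the first $d(W-1)$ packets. \qed

\section{Proof of Lemma~\ref{lem:seq}}\label{app:seq}
It suffices to obtain \eqref{eq:super} for the numbers $|\ip w{v_j}|$ with an arbitrary real vector $w$. Indeed, we may negate any $v_j$, and we may negate a coordinate in $w$ and in all the $v_j$ simultaneously.

Index the coordinates by $0,\dots,d-1$, and identify an integer with the set of positions of its binary ones. Let $\sigma=\sum_{a<d}|a|$. Each position $i<\lfloor\log d\rfloor$ belongs to at least $(d-2^i)/2$ of these integers. Therefore $\sigma\ge\frac12d\log d-d$.

The vectors $e_a(x)=\one[x\supseteq a]$, $0\le a<d$, form a triangular basis. We may therefore specify $w$ by choosing the numbers $z_a=\ip w{e_a}$ freely. For $1\le i\le|a|$, fix $I\subseteq a$ with $|I|=i$, and let
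\[
f_{a,i}(x)=\one[x\supseteq a\setminus I\text{ and }|x\cap I|\text{ is odd}].
\]
By the binomial theorem,
\[
f_{a,i}=\sum_{\emptyset\ne J\subseteq I}(-2)^{|J|-1}e_{(a\setminus I)\cup J}.
\]
Thus $y_{a,i}=|\ip w{f_{a,i}}|$ depends only on $z_0,\dots,z_a$. Moreover, $y_{a,1}=|z_a|$ and
\begin{equation}\label{eq:approx}
\big|y_{a,i}-2^{i-1}|z_a|\big|\le2^{i-2}\sum_{a'<a}|z_{a'}|.
\end{equation}
Order the $\sigma$ pairs $(a,i)$ lexicographically.

\emph{(a)} Take $z_a=\tau^a$ and let $\tau\to\infty$. Then $y_{a,i}=(2^{i-1}+o(1))\tau^a$, while the earlier terms sum to $(2^{i-1}-1+o(1))\tau^a$. So the $\sigma$ vectors $f_{a,i}$ have the required property for large $\tau$.

\emph{(b)} Let $a_1<\dots<a_u$ be the indices with $|a|\ge4$. Put $z_a=0$ at all other indices, and put
\[
z_{a_1}=1,\qquad z_{a_{j+1}}=\ip w{f_{a_j,|a_j|}}\quad(j<u).
\]
Suppose that $|z_{a_1}|,\dots,|z_{a_j}|$ grow by a factor of at least $4$ at each step. Then $\sum_{a'<a_j}|z_{a'}|\le|z_{a_j}|/3$, and \eqref{eq:approx} gives
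\[
2^{i-2}|z_{a_j}|\le y_{a_j,i}\le2^i|z_{a_j}|.
\]
In particular, $|z_{a_{j+1}}|\ge2^{|a_j|-2}|z_{a_j}|\ge4|z_{a_j}|$. By induction, these bounds hold for all $j$.

The sequence of the numbers $y_{a_j,i}$ therefore starts at $1$, grows by a factor of at most $8$ at each step, and ends at a value of at least $\prod_j2^{|a_j|-2}\ge2^{\sigma-3d}$. Select its first term. Then repeatedly select the first later term that is at least $8d$ times the last selected term. Consecutive selected terms have ratio at most $64d$. Hence the number $s$ of selected terms satisfies $(64d)^s\ge2^{\sigma-3d}$, which gives $s\ge d/2-O(d/\log d)$. Keep the first $\min\{s,d\}$ of the corresponding vectors.

Next consider the $d-1$ vectors
\[
e_a\quad(|a|\le3),\qquad e_{a_{j+1}}-f_{a_j,|a_j|}\quad(j<u).
\]
They lie in $\{-1,0,1\}^d$ and are orthogonal to $w$. They are linearly independent, because their largest indices in the basis $(e_a)$ are distinct. Choose $w'$ whose inner products with them are $1,8d,\dots,(8d)^{d-2}$. List these vectors before the selected ones, and replace $w$ by $w+\xi w'$.

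For small $\xi>0$ we obtain $m=d-1+\min\{s,d\}\le2d$ positive numbers $c_j$, with consecutive ratios at least $4d$. For $j\ge2$, this gives $\sum_{i<j}c_i<2c_{j-1}\le c_j/m$. \qed

\section{Proof of Theorem~\ref{thm:advlow}}\label{app:advlow}
Apply Lemma~\ref{lem:seq} with $d=M-1$, using (a) for deterministic policies and (b) for randomized policies. Put $w_M=0$, and scale $w$ so that
\begin{equation}\label{eq:gap}
c_j/\theta-\sum_{i<j}c_i\ge1\qquad(1\le j\le m).
\end{equation}
Then $\|w\|_1\ge c_1\ge1$. Give every UE the tolerance
\[
\tl_k=1-\frac1W+\frac1{2mW\|w\|_1}.
\]
Let $S_j^+=\{k:v_j(k)=1\}$ and $S_j^-=\{k:v_j(k)=-1\}\cup\{M\}$. The total weight of $S_j^+$ exceeds that of $S_j^-$ by $c_j$.

Define frames of types $j^+$ and $j^-$ as follows. In the first sub-frame of either type, PRB 1 is decodable by $S_j^+$ and PRB 2 by $S_j^-$. In the second sub-frame of type $j^\pm$, both PRBs are decodable by $[M]\setminus S_j^\pm$. In the remaining sub-frames, nobody decodes either PRB.

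On any sequence of such frames, an offline schedule can serve every UE exactly once per frame. It is a witness with loss fractions $1-1/W<\tl_k$. For any schedule, the weighted service $\sum_t\ip w{\mu[t]}$ in one frame is at most
\begin{itemize}
\item $\|w\|_1+c_j$ in a frame of type $j^-$;
\item $\|w\|_1$ in a frame of type $j^+$;
\item $\|w\|_1-c_j$ in a frame of type $j^+$ whose first sub-frame uses PRB 2.
\end{itemize}

Suppose that a policy has outage less than $m$ w.p.~$1$ on every such sequence. We construct a sequence, in cycles, on which it fails to meet $\tl$.

After the cycles constructed so far, consider the continuation $1^-,2^-,\dots,m^-$. In these frames, UE $M$ can be served only by using PRB 2 in a first sub-frame. The policy must therefore do so at least once, w.p.~$1$. So there is a $J$ such that it does so in the $J$th frame with probability at least $1/\theta$. For a deterministic policy this probability is $1$, and for a randomized policy we use the union bound.

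Append the cycle $1^-,\dots,(J-1)^-,J^+$. It agrees with the continuation above through the first sub-frame of its last frame. Hence the probability of using PRB 2 there is unchanged. By \eqref{eq:gap}, the expected weighted service in the cycle is at most $J\|w\|_1-1$. The choice of $J$ depends only on the law of the policy, so repeating the construction gives a fixed channel sequence.

Each cycle has at most $mW$ sub-frames. At the end $T$ of any cycle, therefore,
\[
\mathbb E\Big[\frac1T\sum_{t\le T}\ip w{\one-\mu[t]}\Big]\ge\Big(1-\frac1W\Big)\|w\|_1+\frac1{mW}
=\ip w\tl+\frac1{2mW}.
\]
The random variables on the left are bounded. The reverse Fatou lemma gives $\mathbb E\ip w{\bar\ell}>\ip w\tl$. Since $w\ge0$, some tolerance is violated with positive probability. Thus the optimal outage is at least $m$. \qed

\section{Proofs of Lemmas~\ref{lem:drift}--\ref{lem:count}}\label{app:tools}
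\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The hypothesis says that $\sum_{t\le T}\ip{w[t]}{\nu[t]-\varepsilon\one-\mu[t]}\le o(T^2)$. Replacing $w[t]$ by $Q[t]$ changes this sum by $O(T)$. Let $Y$ be the token queues of $\nu$ for $\tl-\varepsilon\one$, so that $\lambda+\varepsilon\one-\nu[t]\le Y[t+1]-Y[t]$. Squaring the recursion for $Q$ and summing gives
\[
\|Q[T+1]\|_2^2\le MT+2\sum_{t\le T}\ip{Q[t]}{\lambda-\mu[t]}
\le o(T^2)+2\sum_{t\le T}\ip{Q[t]}{Y[t+1]-Y[t]}.
\]
The last sum equals
\[
\ip{Q[T]}{Y[T+1]}-\sum_{t=2}^T\ip{Q[t]-Q[t-1]}{Y[t]}.
\]
Each $Q_k$ changes by at most $1$ per sub-frame. So this expression is at most $2MT\max_{t\le T+1}\|Y[t]\|_\infty=o(T^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Under Rule 1, each acceptance removes at least one UE. A cheapest cover contains a vector that serves the lowest-numbered pending UE. The candidate in that sub-frame costs at most $C$.

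Under Rule 2, each acceptance multiplies $|U|$ by less than $1-1/(2W)$, and $M(1-1/(2W))^h<1$. A cheapest cover contains a vector $y$ with $|y\cap U|\ge|U|/W$, so that $\phi(y)\ge|U|/(2W)$. The candidate $x$ in that sub-frame satisfies $p(x)\le p(y)\phi(x)/\phi(y)\le2WC$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $m=m(q,D)$. Select the entries independently and uniformly, and let $Z$ be their sum. Each coordinate of $Z$ has variance at most $mD^2$. An integer random variable with variance $s^2$ has entropy at most $\frac12\log(2\pi e(s^2+\frac1{12}))$; see~\cite{ct}. Hence $Z$ has entropy at most $\frac M2\log(19mD^2)$. If all the sums were distinct, its entropy would be $m\log q$, contradicting \eqref{eq:m}.
\end{proof}

\section{Proof of Theorem~\ref{thm:advup}}\label{app:advup}
Write $m=m(q,D)$ and fix a witness $\nu$. Sweeps and rounds end only at acceptances. So $U$, $w$ and the stack are constant during a blocked frame. By Lemma~\ref{lem:sweep}, the coupon of that frame exists and is at most $\gamma$ times the price paid by $\nu$ in the frame.

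\emph{Claim.} There is no interval of $b$ frames that meets at most two rounds and in which the weight vectors differ by at most $(b+1)W$ in each coordinate.

Suppose that there is such an interval. It contains at most $2Kh$ acceptances. Hence at least $b-2Kh$ coupons are pushed during it, and at most $2rKh$ are removed. At its end, at least $\delta m$ of the coupons pushed during it remain, and they are consecutive in the stack. Let $p_1,\dots,p_{\delta m}$ be the lowest $\delta m$ of them, from the bottom upwards. The coupons below $p_j$ have not changed since $p_j$ was pushed. Since a candidate of price $p_j$ was refused,
\begin{equation}\label{eq:stack}
p_j>A+R(p_{j-1}+\dots+p_{j-r}),
\end{equation}
where $p_i=0$ for $i\le0$.

We define a set $\mathcal X$ of $q^m$ strings of length $\delta m$. For $\Gamma_R$, it is $\{0,\dots,R-1\}^m$. For $\Gamma_C$, it consists of the binary strings made of $m$ blocks of length $\delta$, none of which is all ones. We show by induction on $j$ that
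\begin{equation}\label{eq:digits}
\sum_{i<j}x_ip_i<p_j-A\qquad(x\in\mathcal X).
\end{equation}
For $j=1$ this follows from \eqref{eq:stack}. Let $j\ge2$. For $\Gamma_R$, the left side is at most $(R-1)p_{j-1}+p_{j-1}$ by induction, and \eqref{eq:stack} applies. For $\Gamma_C$, let $l<j$ be the last index with $x_l=0$, or let $l=0$ if there is none. A run of ones has length at most $2\delta-2=r-1$, so $l\ge j-r$. By induction, the left side is at most $p_{j-1}+\dots+p_{l+1}+p_l$, and \eqref{eq:stack} applies again.

Let $x\ne y$ be strings in $\mathcal X$. Applying \eqref{eq:digits} at the last index where they differ gives
\begin{equation}\label{eq:sep}
\Big|\sum_i(x_i-y_i)p_i\Big|>A.
\end{equation}
Write $p_i=\ip{w^{(i)}}{v_i}$, where $w^{(i)}$ is the weight vector in use when $p_i$ was pushed and $v_i\in\{-1,0,1\}^M$. Each block of a string contributes to $\sum_ix_iv_i$ an entry from a list of $q$ vectors in $\{-D,\dots,D\}^M$. By Lemma~\ref{lem:count}, there are $x\ne y$ in $\mathcal X$ with $\sum_i(x_i-y_i)v_i=0$. For this pair,
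\[
\Big|\sum_i(x_i-y_i)p_i\Big|=\Big|\sum_i(x_i-y_i)\ip{w^{(i)}-w^{(1)}}{v_i}\Big|
\le\delta m\cdot R\cdot M(b+1)W\le A.
\]
This contradicts \eqref{eq:sep} and proves the claim.

\emph{Outage.} By the claim, no single round contains $b$ whole frames. So every round lasts at most $(b+1)W$ sub-frames. The weights of consecutive rounds therefore differ by at most $(b+1)W$ in each coordinate. Applying the claim again, every interval of $b$ frames meets at least three rounds, and hence contains a whole round. The live sweep of that round serves every UE. Thus the outage is less than $b$.

\emph{Rate stability.} In this part, $M$ is fixed and time tends to infinity. Let $X_i$ be the total price of the candidates accepted in round $i$. Let $Z_i$ be the part of this total that belongs to the live sweep, which is the price actually paid. Every coupon is removed at most once. If round $n$ ends at time $T$, then
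\[
\sum_{i\le n}X_i\le AT+R\gamma\sum_{t\le T}p(\nu[t])=AT+K\sum_{t\le T}p(\nu[t]).
\]
The weights are fixed during a round, so its acceptances do not depend on which of its sweeps is live. Given the random choices of the earlier rounds, $X_i$ is therefore determined, and $Z_i$ has mean $X_i/K$.

Rounds have bounded length, and prices in sub-frame $t$ are at most $Mt$. Hence $|Z_i-X_i/K|=O(i)$. Azuma's inequality and the Borel--Cantelli lemma give $\sum_{i\le n}(Z_i-X_i/K)=o(n^2)$ w.p.~$1$. An unfinished round costs $O(T)$. So Lemma~\ref{lem:drift} applies with $\varepsilon=0$.

\emph{The size of $b$.} By the minimality of $m$,
\begin{equation}\label{eq:min}
(m-1)\log q\le M\log D+\tfrac M2\log(19m).
\end{equation}
For $\Gamma_C$ and large $M$, the integer $M\lceil\log M\rceil$ satisfies \eqref{eq:m}, so $m$ is no larger. Also $\log q\ge\delta(1-O(1/\log M))$. Thus $\delta m\le\frac12M\log M+O(M\log\log M)$. The other term of $b$ is $4\delta M$.

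For $\Gamma_R$ and large $M$, the integer $2M$ satisfies \eqref{eq:m}. Thus
\[
m\le1+M+\frac{M\log(38M)}{2\log R}=\tfrac32M+O\Big(\frac{M\log\log M}{\log M}\Big).
\]
The other term of $b$ is $4Kh=O(M/\log M)$. \qed

\section{Proof of Theorem~\ref{thm:iidup}}\label{app:iidup}
The channel is admissible w.p.~$1$, so every $W$-tuple of states of positive probability can be covered. Hence all windows have finite cover price w.p.~$1$. Put $m=m(\Lambda,\Lambda)$. For large $M$, the integer $2M$ satisfies \eqref{eq:m}. Then \eqref{eq:min} gives $m\le M+O(\sqrt{M\log M})$.

\emph{Outage.} Consider one execution of Stage 2, and let $\rho_t$ be the value of $\rho$ used in sub-frame $t$. Suppose that sub-frames $s,\dots,s+W-1$ of the stage contain no acceptance. By Lemma~\ref{lem:sweep}, they contain a candidate. All their candidates cost more than $\Lambda\rho_s$, so $\rho_{s+W-1}>\Lambda\rho_s$. Call this a \emph{jump}.

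A run of $u\ge1$ sub-frames without an acceptance yields $\lfloor(u-1)/(W-1)\rfloor$ successive jumps, whose windows share only their endpoints. The values reached by these jumps, over the whole stage, are positive prices $p_i=\ip w{v_i}$ with $p_{i+1}>\Lambda p_i$. The sums $\sum_ix_iv_i$ with $x_i\in\{0,\dots,\Lambda-1\}$ are therefore distinct. By Lemma~\ref{lem:count}, there are at most $m-1$ such jumps.

A run that yields $j$ jumps has length at most $(W-1)(j+1)$. So an initial part of the stage with $\alpha$ acceptances has length at most
\[
(W-1)\big((m-1)+(\alpha+1)\big)+\alpha=(W-1)m+W\alpha.
\]
In particular, every sweep ends, and the first $i$ sweeps take at most $(W-1)m+Wih$ sub-frames. If each of them takes more than $HW$ sub-frames, then $i<m/(H-h)$. The stage therefore lasts at most
\[
T_*=\Big\lceil(W-1)m+Wh\Big(\frac m{H-h}+1\Big)\Big\rceil\le(W-1)M+O\big(\sqrt{M\log M}\big)
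\]
sub-frames. Every round has at most $H+\lceil T_*/W\rceil$ frames, and serves every UE within its last $H+1$ frames. So the outage is at most $2H+\lceil T_*/W\rceil$, as required.

\emph{Rate stability.} Consider a round that starts at $t_0$, and condition on the past. Let $V$ be the expected cover price of a fresh window under the weights $w$ of the round. Call the round \emph{good} if
\[
V\le\hat V\le V+2\|w\|_1t_0^{-1/3}.
\]
There are finitely many $W$-tuples of states, and their finite cover prices are at most $W\|w\|_1$. By the law of the iterated logarithm, the empirical frequencies of the tuples have error $o(t_0^{-1/3})$. So, w.p.~$1$, all but finitely many rounds are good.

Suppose that the round is good. Stage 1 costs at most $2\gamma h\hat V$. By Markov's inequality, each of its frames has cover price at most $2\hat V$ with probability at least $\frac12$, independently of the others. By Lemma~\ref{lem:sweep}, each such frame contains an acceptance, unless the sweep has already ended. Thus Stage 2 is entered with probability at most
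\[
2^{-H}\sum_{i<h}\binom Hi\le(H+1)^h2^{-H}.
\]

Let $C$ be the sum of the cover prices of the windows that start in the $T_*$ sub-frames after Stage 1. It is independent of Stage 1 and has mean $T_*V$. Lemma~\ref{lem:sweep} gives $\rho\le\gamma C$ throughout Stage 2. So that stage costs at most $T_*\Lambda\gamma C$. The expected cost of the round is therefore at most
\[
2\gamma h\hat V+(H+1)^h2^{-H}\Lambda\gamma T_*^2V\le HV+4\gamma hMt_0^{2/3}.
\]
The inequality holds for large $M$ because $\Lambda\le2^{H/2}$, $h\log(H+1)+\log T_*=o(H)$ and $\|w\|_1\le Mt_0$.

Now fix such an $M$. Let $\Delta_i$ be the cost of round $i$ minus the sum of the cover prices of its $H$ frames of Stage 1. That sum has conditional mean $HV$. Hence $\mathbb E[\Delta_i\mid\text{past}]\le O(i^{2/3})$ in every good round. Also $|\Delta_i|=O(i)$ in every round. Azuma's inequality and the Borel--Cantelli lemma give $\sum_{i\le n}\Delta_i\le o(n^2)$ w.p.~$1$.

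Every witness pays at least the cover prices that were subtracted. An unfinished round costs $O(T)$. So Lemma~\ref{lem:drift} applies with $\varepsilon=0$. \qed

\section{Proof of Theorem~\ref{thm:margin}}\label{app:margin}
The coupons pushed in a round with weights $w$ lie in $(\varepsilon\|w\|_1,\|w\|_1]$. In particular, none is pushed if $w=0$. Each coupon in the stack is more than twice the one below it. So the stack holds at most $1+\log(1/\varepsilon)$ coupons from any one round.

An interval of $n$ frames that meets at most two rounds has at most $2Kh$ acceptances. It leaves at least $n-4Kh$ new coupons in the stack. Hence
\[
n\le4Kh+2+2\log(1/\varepsilon).
\]
Every longer interval contains a whole round. Since $K=4W$ and $h=O(\log M)$, this proves the outage bound. It also shows that rounds have bounded length.

Let $\nu$ be a witness for $\tl-\varepsilon\one$. The stability argument of Appendix~\ref{app:advup} applies with $AT$ replaced by $\varepsilon\sum_{t\le T}\|w[t]\|_1$. It gives the hypothesis of Lemma~\ref{lem:drift} with this $\varepsilon$, w.p.~$1$. \qed

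\section{Proof of Lemma~\ref{lem:mwbm}}\label{app:mwbm}
One MWBM gives the maximum in the definition of the price. For Rule 1, try each PRB that the chosen UE can decode. Assign it to the group of that UE, and compute an MWBM of the remaining groups and PRBs.

For Rule 2 we use Dinkelbach's iteration~\cite{dink}. Let $x_0$ maximize $|x\cap U|$. If $\phi(x_0)\le0$, there is no candidate. Given $x_i$ with $\phi(x_i)>0$, put $s_i=p(x_i)/\phi(x_i)$, and let $x_{i+1}$ maximize $s_i\phi(x)-p(x)$. This is an MWBM with UE weights $w_k+s_i\one[k\in U]$.

If the maximum is $0$, then $x_i$ minimizes the ratio and we stop. Otherwise $\phi(x_{i+1})>0$ and $s_{i+1}<s_i$. In that case, for $i\ge1$, the vector $x_i$ is at least as good as $x_{i+1}$ at parameter $s_{i-1}$ and strictly worse at parameter $s_i$. Adding these two inequalities gives
\[
(s_{i-1}-s_i)\big(\phi(x_i)-\phi(x_{i+1})\big)>0.
\]
So the integer $|x_i\cap U|$ strictly decreases, and the iteration stops after $O(M)$ steps. \qed

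\end{document}
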